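# Optimal Inference in Binary Models without Knowing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal procedures for high-dimensional binary models are designed from the label function. We show that this knowledge has asymptotically no statistical value in the linear regime, and somewhat beyond it. For $m\le c\,n\log n$ features drawn uniformly from a sphere in $\mathbb R^n$, we construct one classifier that, for *every* label function, matches an oracle who knows that function up to a rotation. We assume neither smoothness nor low-dimensional structure. For Gaussian single-index models we locate the threshold exactly: adaptation to all links is possible up to $m=n\log_2 n$, and impossible at $m=(1+\gamma)\,n\log_2 n$ for every $\gamma>0$. In the linear regime, one estimator attains the optimal correlation for every link. The main tool is an inequality for random rotations. It implies that $\delta n$ samples from any label function are, up to a rotation and a small fraction of flipped labels, samples from a two-layer network whose width does not depend on $n$.

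## 1 Introduction

### 1.1 Motivation

Suppose that $m$ binary labels depend on Gaussian features in $\mathbb R^n$ through one direction and a link function, and that $m/n\to\delta$. Taheri, Pedarsani and Thrampoulidis [TPT20] computed the limiting performance of convex empirical risk minimization (ERM) in this setting and designed an optimal loss. Their loss is built from the link, and so is the Bayes estimator [BKM+19]. They also found that least squares, which ignores the link, is nearly optimal for the Logistic and Probit models.

In applications the link is unknown, and the labels need not depend on a single direction. This raises two questions. Can one procedure be asymptotically optimal for all links at once? Can it remain optimal when no model is assumed at all?

The second question seems to ask too much, since arbitrary functions of $n$ variables cannot be learned from $O(n)$ samples. The answer to both is nevertheless yes. With so few samples, even an oracle that is missing only the orientation of the label function can use only a very simple part of it.

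**Notation.** We write $|\cdot|$ for the Euclidean norm and $h$ for the binary entropy in nats. The letters $c,C$ denote positive absolute constants. For functions of a feature vector $a$, we set $\langle g,s\rangle=\mathbb E[g(a)s(a)]$ and $\|g\|^2=\langle g,g\rangle$. Throughout, $O$ is a Haar orthogonal $n\times n$ matrix and $(g\circ O)(a)=g(Oa)$. All functions are measurable.

### 1.2 Problem statement

**Model.** We observe i.i.d. pairs $D_m=(a_i,y_i)_{i\le m}$ with $y_i\in\{\pm1\}$ and $\mathbb E[y_i\mid a_i]=\eta(a_i)$. The *label function* $\eta$ is unknown and may depend on $n$. We consider two settings.

**Assumption 1 (Arbitrary labels).** The features are uniform on the sphere of radius $\sqrt n$, and $\eta$ is any function with values in $[-1,1]$.

**Assumption 2 (Arbitrary link).** The features are $\mathcal N(0,I_n)$, and $\eta(a)=f(a\cdot x_0)$ for a unit vector $x_0$ and any $f:\mathbb R\to[-1,1]$.

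Assumption 2 is the model of [TPT20].

**Performance measure.** A possibly randomized classifier $L$ predicts the label of a fresh feature vector from $D_m$. We denote its error probability by $\mathrm{err}_m(L,\eta)$. The benchmark is
$$\mathrm{opt}_m(\eta):=\inf_L\ \mathbb E_O\,\mathrm{err}_m(L,\eta\circ O).\tag{1}$$
This is the error of an oracle who knows $\eta$ up to a rotation. Under Assumption 2, the oracle knows $f$ but not $x_0$.

Call $L$ *equivariant* if the law of its prediction is unchanged when one orthogonal map is applied to all features. Any classifier can be made equivariant by first applying a random rotation. Hence $\mathrm{opt}_m(\eta)$ is also the least error at $\eta$ of an equivariant classifier designed for $\eta$. Such classifiers include ERM with any loss and ridge penalty, inner-product kernel methods, and fully connected networks trained by gradient descent from a Gaussian initialization.

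### 1.3 Contributions and organization

- **Structure of binary models.** With $m\le\delta n$ samples, every label function is equivalent to a two-layer network of bounded width. Optimal learning curves depend only on the averages of $\eta$ over halfspaces. See Section 2.
- **Optimal performance without a model.** Under Assumption 1, a single classifier satisfies $\mathrm{err}_m(L,\eta)\le\mathrm{opt}_{\lfloor(1-\varepsilon)m\rfloor}(\eta)+\varepsilon$ for all $\eta$. Here $\varepsilon=Cn^{-c}$ and $n^{2/3}\le m\le cn\log n$. See Section 3.1.
- **Fundamental limits.** No such classifier exists at $m=(1+\gamma)n\log_2n$, even for noiseless single-index models. See Section 3.2.
- **Sharp threshold for unknown links.** Under Assumption 2, adaptation is possible up to $m=n\log_2n$. When $m/n\to\delta$, one estimator of $x_0$ attains the optimal correlation for every link. See Section 4.

These results are statistical. Our procedures are Bayesian mixtures, and we do not claim that they run in polynomial time. The oracle in (1) is computationally unrestricted as well.

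### 1.4 Related work

*(a) Optimal inference with a known link.* The Bayes error in the linear regime was computed in [BKM+19]. Loss functions tailored to the link appear in [AG16, TPT20, AKLZ20]. For wide networks with random weights, a reduction to a single-index model was predicted in [CKZ23] and studied rigorously in [CTB23]. Those reductions concern particular ensembles of label functions, whereas Theorem 2.2 applies to each individual one.

*(b) Unknown links.* In fixed dimension, efficient estimation with an unknown noise law or link is classical, under regularity conditions [Sto75, KS93]. The optimal convex regression loss is learned from data in [FKXS24]. In the linear regime, [KRFU14] adapt message passing to parametric families of links, and [Bel22] estimates the performance of a given M-estimator without knowing the link. We know of no earlier procedure that matches the oracle for all links, or for all label functions.

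*(c) Oracles and symmetry.* Competing with an oracle who knows the parameter up to a permutation goes back to Robbins [Rob51]; see [OS15, VV16] for distribution estimation. Our benchmark is the analogue for rotations. Lower bounds for equivariant learners appear in [Ng04, LZA21, AB22].

*(d) Techniques.* Lemma 2.2(a) is the regularity lemma of [FK99, TTV09] for halfspaces. The passage from code length to prediction follows [YB99]. The proof of Theorem 2.1 draws on sampling by random subspheres [KR11], quasirandomness of groups [Gow08], and dimension reduction by an influence matrix [DKK+24]. Section 4.2 uses the localization argument of [Eld20, EM22].

## 2 Approximation guarantees

### 2.1 Definitions

**Rotated samples.** Let $P_\eta^m$ be the law of $m$ samples from $\eta\circ O$, with $O$ hidden. We write $A$ for the features, $y$ for the labels, and $H_\eta$ for the conditional entropy of $y$ given $A$. The oracle's predictor after $k$ samples is $p_k(a)=\mathbb E[\eta(Oa)\mid D_k]$, so
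$$\mathrm{opt}_k(\eta)=\tfrac12\,\mathbb E\big[1-|p_k(a)|\big].$$
For an independent test point $a$, the sequence $p_k(a)$ is a martingale. In particular, $\mathrm{opt}_k$ is nonincreasing in $k$.

**Halfspaces and networks.** The *cap norm* of $g$ is
$$\|g\|_{\rm cap}:=\sup_{|v|=1,\ \tau\in\mathbb R}\big|\mathbb E[g(a)\mathbf 1\{v\cdot a\ge\tau\}]\big|.$$
A *network of width $J$* is a function $\mathrm{clip}\big(\sum_{j\le J}w_j\mathbf 1\{v_j\cdot a\ge\tau_j\}\big)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$.

**Indistinguishability.** Two label functions $\eta,\tilde\eta$ are *$(m,t)$-indistinguishable* if, for every function $s$ with $|s|\le1$,
$$\mathbb P\big(|\langle(\eta-\tilde\eta)\circ O,s\rangle|>t\big)\le t\,2^{-m}.\tag{2}$$

### 2.2 Reduction to narrow networks

Our first result says that a function with small averages over all halfspaces can almost never be rotated into correlation with a fixed function.

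**Theorem 2.1 (Halfspaces control random rotations).** *Let the features be spherical. There is an absolute constant $C_0\ge1$ with the following property. If $0<t\le1/2$, $n\ge t^{-C_0}$, $|g|\le2$, $|s|\le1$ and $\|g\|_{\rm cap}\le t^{C_0}$, then*
$$\mathbb P\big(|\langle g\circ O,s\rangle|>t\big)\le t^{\,n}.$$

The proof is in Appendix B. The bound $t^n$ is small enough to survive a union bound over all $2^m$ labelings of a sample. This gives the next theorem.

**Theorem 2.2 (Every binary model is a narrow network).** *Let Assumption 1 hold. Let $\delta>0$, $0<\varepsilon\le1/2$, $J=(2^\delta/\varepsilon)^C$, $n\ge J$ and $m\le\delta n$. For every $\eta$ there are a network $\tilde\eta$ of width at most $J$ and a coupling of $P^m_\eta$ with $P^m_{\tilde\eta}$ in which the features coincide and the expected number of differing labels is at most $\varepsilon m$.*

**Remark 1 (Interpretation).** The network need not be close to $\eta$ pointwise, and the two hidden rotations in the coupling may differ. Still, consider any rotation-invariant statistic that is insensitive to flipping a small fraction of the labels. It behaves alike under the two models. In this sense, models with boundedly many indices exhaust all binary models in the linear regime.

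The proof uses two lemmas. The first holds for both feature distributions.

**Lemma 2.1 (Coupling).** *If $\eta,\tilde\eta$ are $(m,t)$-indistinguishable, then $P^m_\eta$ and $P^m_{\tilde\eta}$ have a coupling with equal features and at most $3tm/2$ differing labels in expectation.*

*Proof.* Apply Kantorovich duality on $\{\pm1\}^m$ for each $A$. It then suffices to show that the two expectations of $\Phi(A,y)$ differ by at most $3tm/2$, for every bounded $\Phi$ that changes by at most $1$ when one label is flipped.

Use the same $O$ for both models, and switch the labels from $\eta$ to $\tilde\eta$ one at a time. Switching label $i$ changes $\mathbb E\Phi$ by
$$\tfrac12\,\mathbb E\big[(\tilde\eta-\eta)(Oa_i)\,s(a_i)\big],\qquad s(a_i):=\Phi|_{y_i=1}-\Phi|_{y_i=-1}.$$
The function $s$ is determined by the other samples, and $a_i$ is independent of these samples and of $O$. So the change is at most $\frac12\mathbb E|\langle(\eta-\tilde\eta)\circ O,s\rangle|$ in absolute value.

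Condition on the other features, which are independent of $O$. There are then at most $2^m$ possibilities for $s$. By (2), the inner product exceeds $t$ in absolute value with probability at most $t$, and it never exceeds $2$. Each switch therefore costs at most $3t/2$. ∎

**Lemma 2.2 (Networks).** *Let Assumption 1 hold, with $0<\beta\le1/2$ and $n\ge\beta^{-2}$.*

*(a) Every $\eta$ is within cap distance $\beta$ of a network of width at most $\beta^{-2}$.*

*(b) There is a set $\mathcal N_\beta$ of networks with $\log|\mathcal N_\beta|\le C\beta^{-4}\log(1/\beta)$, such that every $\eta$ has a rotation within cap distance $2\beta$ of a member of $\mathcal N_\beta$.*

*Proof.* (a) Let $\phi(z)=\int_0^z\mathrm{clip}$ and $\Psi(u)=\mathbb E[\phi(u(a))-\eta(a)u(a)]$. Then $\Psi(0)=0$, and $\Psi\ge-1/2$ because $\phi(z)\ge|z|-1/2$. Start from $u=0$. While $\|\eta-\mathrm{clip}(u)\|_{\rm cap}>\beta$, add to $u$ the indicator of a violating halfspace, multiplied by $\pm\beta$. Since $\phi'$ is 1-Lipschitz, the correct sign decreases $\Psi$ by at least $\beta^2/2$. The process stops within $\beta^{-2}$ steps.

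(b) Put $J=\lfloor\beta^{-2}\rfloor$ and rotate so that all directions in (a) lie in $\mathbb R^J$. Round the measure of each halfspace to a multiple of $\beta^2/2$. Round each direction to a $\beta^3/8$-net of the unit sphere of $\mathbb R^J$.

The density of $v\cdot a$ is at most $1/2$. Replacing $v$ by $v'$ therefore changes a halfspace on a set of measure at most $z+|v-v'|^2/z^2$, for any $z>0$. With $z=\beta^2/4$, this is at most $\beta^2/2$. Each halfspace thus changes by at most $\beta^2$ in measure, and the network changes by at most $J\beta^3\le\beta$ in $L^1$. There are at most $(C/\beta)^{CJ^2}$ rounded networks. ∎

*Proof of Theorem 2.2.* Take $t=\varepsilon4^{-\delta}/2$ and apply Lemma 2.2(a) with $\beta=t^{C_0}$. Since $t^n\le t2^{-m}$, Theorem 2.1 shows that $\eta$ and the network are $(m,t)$-indistinguishable. Now apply Lemma 2.1. ∎

### 2.3 Consequences for learning curves

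**Corollary 2.1 (Beating chance).** *Under Assumption 1,*
$$\tfrac12-\mathrm{opt}_m(\eta)\le2^{m/n}\max\{\|\eta\|_{\rm cap},1/n\}^{1/C_0}.$$

*Proof.* Write the right side as $2^{m/n}t$, and assume it is at most $1/2$. The advantage of a classifier over $1/2$ is $\frac12\mathbb E\langle\eta\circ O,s\rangle$, where $s$ is its mean prediction given the sample. Given $A$, there are at most $2^m$ possibilities for $s$. By Theorem 2.1, the advantage is at most $\frac12(t+2^mt^n)\le2^{m/n}t$. ∎

Conversely, if $\|\eta\|_{\rm cap}>\beta$, then a halfspace or a constant has error below $(1-\beta)/2$. Minimizing the training error over these beats chance with $O(n/\beta^2)$ samples. So an equivariant method can gain a constant advantage from $O(n)$ samples if and only if an affine classifier can.

**Corollary 2.2 (Universality of learning curves).** *Under Assumption 1, suppose that $\|\eta_n-\tilde\eta_n\|_{\rm cap}\to0$. Then, for all $0<\delta'<\delta$,*
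$$\limsup_{n\to\infty}\big[\mathrm{opt}_{\lfloor\delta n\rfloor}(\eta_n)-\mathrm{opt}_{\lfloor\delta'n\rfloor}(\tilde\eta_n)\big]\le0.$$

The hypothesis is symmetric, so the two limiting learning curves agree away from their jumps. The proof is in Appendix C.

## 3 On optimal performance

### 3.1 A universally optimal classifier

We now state the main result. Here and below, bounds with $\varepsilon\ge1$ are void.

**Theorem 3.1 (Optimality for every label function).** *Let Assumption 1 hold and let $n^{2/3}\le m\le cn\log n$. There is a classifier $L$, depending only on $m$ and $n$, such that for every label function $\eta$,*
$$\mathrm{err}_m(L,\eta)\le\mathrm{opt}_{\lfloor(1-\varepsilon)m\rfloor}(\eta)+\varepsilon,\qquad\varepsilon=Cn^{-c}.\tag{3}$$

**Remark 2 (Why the sphere).** With Gaussian features, a label function could be a rapidly oscillating function of $|a|$ alone. The oracle would predict it with no data, so (3) would fail. Normalizing Gaussian features produces Assumption 1. The theorem therefore covers them against competitors that use only the directions of the features. No such restriction is needed in Section 4.

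**The classifier.** Fix a finite set $\mathcal N$ of label functions and parameters $t,\varepsilon$. Define
$$Q=\frac1{|\mathcal N|}\sum_{\tilde\eta\in\mathcal N}P^m_{(1-t)\tilde\eta}.$$
Let $q_k(a)$ be the mean of $y_{k+1}$ under $Q$, given $D_k$ and $a_{k+1}=a$. Put $m'=\lfloor(1-\varepsilon)m\rfloor$ and draw $K$ uniformly from $\{m',\dots,m-1\}$. The classifier predicts $\mathrm{sign}\,q_K(a)$. It is equivariant, because $Q$ is rotation invariant.

**Proposition 3.1.** *Let the features be spherical or Gaussian, and let $t\le1/4$. Suppose that some rotation of $\eta$ is $(m,t)$-indistinguishable from a member of $\mathcal N$. Set*
$$R=\log|\mathcal N|+m\big(2t\log(2/t)+h(2t)\big),$$
*and let $(2R/m)^{1/3}\le\varepsilon<1$. Then $\mathbb E\|q_K-p_K\|^2\le\varepsilon^2$ under $P^m_\eta$, and the classifier has error at most $\mathrm{opt}_{m'}(\eta)+\varepsilon$.*

*Proof.* Rotating $\eta$ does not change $P_\eta^m$. Let $\tilde\eta$ be the given member of $\mathcal N$, and put $\eta'=(1-t)\tilde\eta$. Labels from $\eta'$ arise by flipping labels from $\tilde\eta$ independently with probability $t/2$. By Lemma 2.1, we can couple labels $y$ from $P_\eta^m$ with labels $y'$ from $P^m_{\eta'}$ so that at most $2tm$ differ in expectation.

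Given $O$ and $A$, each label under $\eta'$ takes each value with probability at least $t/2$. So $\log P^m_{\eta'}(\cdot\mid A)$ changes by at most $\log(2/t)$ under one flip. Hence
$$\mathbb E\big[-\log P^m_{\eta'}(y\mid A)\big]\le H_{\eta'}+2tm\log(2/t).$$
Subadditivity and concavity of entropy give $H_{\eta'}\le H_\eta+H(y'\mid y)\le H_\eta+mh(2t)$. Since $Q\ge P^m_{\eta'}/|\mathcal N|$, we obtain $\mathrm{KL}(P_\eta^m\,\|\,Q)\le R$.

The chain rule and Pinsker's inequality now give $\sum_{k<m}\mathbb E\|q_k-p_k\|^2\le2R$. Therefore $\mathbb E\|q_K-p_K\|^2\le2R/(\varepsilon m)\le\varepsilon^2$.

Using $\mathrm{sign}\,q_k$ in place of $\mathrm{sign}\,p_k$ increases the error by at most $\mathbb E|q_k(a)-p_k(a)|$. Since $\mathrm{opt}_K\le\mathrm{opt}_{m'}$, the error averaged over $O$ is at most $\mathrm{opt}_{m'}(\eta)+\varepsilon$. By equivariance, this average equals the error at $\eta$. ∎

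*Proof of Theorem 3.1.* We may assume that $n$ is large. Take $t=n^{-1/(10C_0)}$, $\beta=t^{C_0}/2$ and $\mathcal N=\mathcal N_\beta$, so that $\log|\mathcal N|\le C\sqrt n$. For small $c$, the condition $m\le cn\log n$ gives $t^n\le t2^{-m}$. Lemma 2.2(b) and Theorem 2.1 then verify the hypothesis of Proposition 3.1 for every $\eta$. Finally, $R/m\le Cn^{-1/6}+Ct\log(1/t)$. ∎

### 3.2 Fundamental limitations

The range $m\le cn\log n$ is optimal up to the constant.

**Theorem 3.2 (Failure of adaptation).** *Let the features be spherical or Gaussian. Fix $1<\alpha<\alpha'$ and let $m\ge\alpha'n\log_2n$. There are sets $\mathcal F_n$ of $\{\pm1\}$-valued single-index label functions such that:*

*(a) $\sup_{\eta\in\mathcal F_n}\mathrm{opt}_m(\eta)\to0$;*

*(b) every classifier that uses at most $n^\alpha$ samples has worst-case error at least $1/2-o(1)$ on $\mathcal F_n$.*

*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\alpha'$. Put $N=n^{\alpha_1}$ and $\kappa=\log n$. Divide $\mathbb R$ into cells of length $1/N$, and let $f$ take independent uniform signs on the cells. Fix $x_0$. For both feature distributions, $a\cdot x_0$ has a unimodal density bounded by $1/2$.

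*Without the link.* The test point falls in the cell of a training point with probability at most $n^\alpha/N$. Otherwise its label is a fresh fair coin. So every classifier has error at least $1/2-o(1)$ on average over $f$.

*With the link.* Let $\mathcal X$ be a maximal $1/(\kappa N)$-separated set of unit vectors, so that $|\mathcal X|\le n^{(\alpha_1+o(1))n}$. Each $x\in\mathcal X$ defines the rule $a\mapsto f(a\cdot x)$. Fix a small $\theta>0$. Keep the rules whose error rate on the first $m_1=\lceil\alpha_2n\log_2n\rceil$ samples is at most $\theta$. Among these, select the best on the remaining samples.

Let $x_*\in\mathcal X$ be nearest to $x_0$. Its rule errs only in two cases: $|a\cdot(x_*-x_0)|>1/(\sqrt\kappa N)$, or $a\cdot x_0$ is within $1/(\sqrt\kappa N)$ of a cell boundary. Its error is thus $O(\kappa^{-1/2})$, and it is kept with probability $1-o(1)$.

Now let $|x-x_0|\ge\kappa/N$. Reveal the samples one at a time, together with the signs of the cells of $a_i\cdot x_0$ and $a_i\cdot x$. Given the past, the cell of $a_i\cdot x_0$ is new and differs from that of $a_i\cdot x$, except with probability $2m_1/N+1/\kappa=o(1)$. So the rule of $x$ is correct with conditional probability at most $1/2+o(1)$. It is kept with probability at most
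$$e^{h(\theta)m_1}\big(\tfrac12+o(1)\big)^{(1-\theta)m_1}.$$
For small $\theta$ this is $o(1/|\mathcal X|)$, because $\alpha_2>\alpha_1$.

With probability $1-o(1)$, all kept points therefore lie within $\kappa/N$ of $x_0$. There are at most $(2\kappa^2+1)^n=e^{o(m-m_1)}$ such points. By Hoeffding's inequality, the selected rule has error $o(1)$.

These bounds are uniform in $x_0$, so $\mathbb E_f\,\mathrm{opt}_m\to0$. By Markov's inequality, (a) holds on a set of links of probability $1-o(1)$. Restricting the first part of the proof to this set gives (b). ∎

## 4 Special case: single-index models

### 4.1 The sharp threshold

Under Assumption 2, the constant in Theorem 3.2 is exact.

**Theorem 4.1 (Optimality for every link).** *Let Assumption 2 hold. There is a classifier $L$, depending only on $m$ and $n$, such that for every $f$ and $x_0$,*
$$\mathrm{err}_m(L,\eta)\le\mathrm{opt}_{\lfloor(1-\varepsilon)m\rfloor}(\eta)+\varepsilon,\qquad\varepsilon=C\big(2^{m/n}/m\big)^{1/18}.$$
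*In particular, $\varepsilon\to0$ uniformly over $n\le m\le n\log_2n$, and $\varepsilon=O(n^{-1/18})$ when $m/n\to\delta\in(0,\infty)$.*

*Proof.* Put $\lambda=2^{m/n}/m$, which we may assume is small. Since $\lambda\ge1/n$, this forces $n$ to be large. It also forces $m\le n^2$. Set
$$N=\lceil m\lambda^{1/5}\rceil,\qquad t=6\lambda^{1/5},\qquad\rho=2^{-1-m/(n-1)}.$$
Then $1/(N\rho)\le8\lambda^{4/5}$.

*A finite family of links.* Divide $\mathbb R$ into $N$ intervals of equal Gaussian measure. Let $\mathcal N$ consist of the $2^N$ links equal to $\pm1$ on each interval, with a fixed direction. Given $f$, choose $\tilde f\in\mathcal N$ from left to right, keeping the Gaussian integral of $g=f-\tilde f$ up to each endpoint in $[-1/N,1/N]$. One of the two signs always achieves this. Since $g$ has constant sign on each interval, its Gaussian integral over any interval of $\mathbb R$ is at most $2/N$ in absolute value.

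*Near orthogonality.* Write $g_x(a)=g(a\cdot x)$. Let the angle between unit vectors $x,x'$ have cosine $r$ and sine $\omega\ge\rho$. Given $a\cdot x=z$, the density of $z'=a\cdot x'$ relative to $\mathcal N(0,1)$ is
$$\omega^{-1}\exp\Big(\frac{z^2}2-\frac{(z-rz')^2}{2\omega^2}\Big).$$
Its superlevel sets in $z'$ are intervals. Hence
$$\big|\mathbb E[g_{x'}(a)\mid a\cdot x=z]\big|\le2\min\Big\{1,\frac{e^{z^2/2}}{N\rho}\Big\}\le\frac{2e^{z^2/4}}{\sqrt{N\rho}}.$$
Integrating over $z$ gives $|\langle g_x,g_{x'}\rangle|\le6/\sqrt{N\rho}\le t^2/2$.

*Indistinguishability.* Fix $s$ with $|s|\le1$. Suppose the set of unit vectors with $\langle g_x,s\rangle>t$ has uniform measure $u>0$. Draw $x,x'$ independently and uniformly from this set. The unit vectors whose angle with a given vector has sine below $\rho$ have measure at most $\rho^{n-1}$. Therefore
$$t^2\le\|\mathbb E\,g_x\|^2=\mathbb E\langle g_x,g_{x'}\rangle\le t^2/2+4\rho^{n-1}/u.$$
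Apply the same argument to $-s$. The probability in (2) is then at most $16\rho^{n-1}/t^2$. This is at most $t2^{-m}$, since $t\ge n^{-1/5}$ and $n$ is large.

Proposition 3.1 now applies with $R\le Cm\lambda^{1/6}$. ∎

### 4.2 Optimal correlation

We return to the estimation problem of [TPT20]. The sign of $x_0$ is not identifiable when $f$ is unknown, so we use the squared correlation. Let $\mathrm{corr}^*_k(f)$ be the supremum of $\mathbb E(\hat x\cdot x_0)^2$, for uniform $x_0$, over unit-norm estimators that use $k$ samples and know $f$.

**Theorem 4.2 (Adaptive estimation).** *Let Assumption 2 hold and let $m/n\to\delta\in(0,\infty)$. There are a unit-norm estimator $\hat x$ and a sequence $m'=m-o(m)$, neither depending on $f$, such that for every fixed link $f$ and every $x_0$,*
$$\mathbb E(\hat x\cdot x_0)^2\ge\mathrm{corr}^*_{m'}(f)-o(1).$$

**Remark 3.** Since $m'/n\to\delta$, the estimator matches or exceeds the limiting squared correlation at $\delta$ of every convex ERM, including ERM with the optimal loss of [TPT20]. It also matches the Bayes estimator for known $f$, whenever the limit of the latter depends only on $\delta$.

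*Proof.* Take $m'$, $K$ and $q_K$ from Theorem 4.1. Let $T$ remove the mean of a function and multiply its Hermite component of degree $d\ge1$ by $2^{-d}$. Let $\Pi_v$ be conditional expectation given $a\cdot v$. Define
$$\hat x\in\arg\max_{|v|=1}\|\Pi_vTq_K\|.$$
After a preliminary random rotation, we may assume that $x_0$ is uniform. If $f$ is a.e. constant, then $\mathrm{corr}_k^*=1/n$. So assume it is not.

*Side information.* For the analysis only, reveal $\tau$ uniform on $[0,\sqrt m]$ and $w=\sqrt\tau x_0+G$, where $G\sim\mathcal N(0,I_n)$. Let $b$ and $\Sigma$ be the mean and covariance of $x_0$ given $(K,D_K,\tau,w)$. Let $p'(a)$ be the conditional mean of $f(a\cdot x_0)$ given the same variables.

As a function of $\tau$, the posterior covariance satisfies $\frac d{d\tau}\mathbb E\,\mathrm{tr}\,\Sigma=-\mathbb E\|\Sigma\|_F^2$ [Eld20, EM22]. Averaging over $\tau$ gives $\mathbb E\|\Sigma\|_F^2\le m^{-1/2}$.

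Also, $I(y;w\mid A,\tau)\le I(x_0;w\mid\tau)\le\sqrt m/2$. The chain rule and Pinsker's inequality give $\mathbb E\|p'-p_K\|^2\le\sqrt m/(m-m')$. This tends to zero, because $m-m'\ge m^{17/18}$. With Proposition 3.1, we conclude that $\mathbb E\|q_K-p'\|^2\to0$.

*The predictor is nearly a ridge function.* Expand $f=\sum_df_d\mathrm{He}_d$ in orthonormal Hermite polynomials. For $|v|\le1$ and $|z|\le1$, define
$$F_v(a)=\sum_{d\ge1}2^{-d}f_d|v|^d\,\mathrm{He}_d(a\cdot v/|v|),\qquad\psi(z)=\sum_{d\ge1}4^{-d}f_d^2z^d,$$
with $F_0=0$. Then $\langle F_v,F_{v'}\rangle=\psi(v\cdot v')$, and $\psi$ is 1-Lipschitz. Moreover, $Tp'$ is the posterior mean of $F_{x_0}$. For independent posterior draws $x,x'$,
$$\|Tp'-F_b\|^2=\mathbb E_{x,x'}\big[\psi(x\cdot x')-2\psi(x\cdot b)+\psi(|b|^2)\big]\le2\|\Sigma\|_{\rm op}^{1/2}.$$
Hence $\zeta:=\|Tq_K-F_b\|\to0$ in probability.

*Comparison with the oracle.* For unit $v$ we have $\|\Pi_vF_b\|^2=\psi((v\cdot b)^2)$. The definition of $\hat x$ therefore gives
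$$\psi\big((\hat x\cdot b)^2\big)^{1/2}\ge\psi(|b|^2)^{1/2}-2\zeta.$$
The function $\psi$ is continuous and strictly increasing on $[0,1]$. It follows that
$$\mathbb E(\hat x\cdot x_0)^2\ge\mathbb E(\hat x\cdot b)^2\ge\mathbb E|b|^2-o(1).$$
On the other hand, any unit-norm estimator $v$ based on $D_{m'}$ satisfies $\mathbb E(v\cdot x_0)^2\le\mathbb E|b|^2+\mathbb E\|\Sigma\|_{\rm op}$. ∎

## 5 Conclusion

Up to order $n\log n$ samples, one classifier is asymptotically as good on every label function as the best equivariant classifier designed for it. For single-index models, uniform adaptation ends at $(1+o(1))\,n\log_2n$ samples. It remains open whether the same constant holds for arbitrary label functions. It is also open whether one efficient classifier can match all efficient equivariant ones.

## References

- [AB22] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
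- [AG16] M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. arXiv:1609.07060.
- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- [AH12] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- [AKLZ20] B. Aubin, F. Krzakala, Y. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. arXiv:2006.06560.
- [Bel22] P. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- [BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
- [CKZ23] H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML, 2023.
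- [CTB23] F. Camilli, D. Tieplova, J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. Preprint, 2023.
- [DF87] P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré, 1987.
- [DKK+24] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS, 2024.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [FKXS24] O. Feng, Y.-C. Kao, M. Xu, R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.
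- [Gow08] W. T. Gowers. Quasirandom groups. Combin. Probab. Comput., 2008.
- [KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- [KRFU14] U. Kamilov, S. Rangan, A. Fletcher, M. Unser. Approximate message passing with consistent parameter estimation and applications to sparse learning. IEEE Trans. Inf. Theory, 2014.
- [KS93] R. Klein, R. Spady. An efficient semiparametric estimator for binary response models. Econometrica, 1993.
- [LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
- [Ng04] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.
- [OS15] A. Orlitsky, A. Suresh. Competitive distribution estimation: why is Good–Turing good. NeurIPS, 2015.
- [Rob51] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.
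- [Sto75] C. Stone. Adaptive maximum likelihood estimators of a location parameter. Ann. Statist., 1975.
- [TPT20] H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- [VV16] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. STOC, 2016.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

## Appendix A: Properties of spheres and rotations

We use the following standard facts. For (F1)–(F3), see [AH12]. On a sphere in $\mathbb R^r$, $r\ge3$, write $g=\sum_dg_d$ for the decomposition into spherical harmonics.

**(F1) Dimension and orthogonality.** The harmonics of degree $d$ form a space of dimension $N_d\ge(d/r)^{r-2}$. This space is equivariantly isometric to the traceless symmetric $d$-tensors with the Frobenius norm. For a Haar orthogonal $V$, Schur's relations give
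$$\mathbb E\langle g\circ V,s\rangle^2=\sum_d\|g_d\|^2\|s_d\|^2/N_d.$$

**(F2) Funk–Hecke formula.** Averaging over the points at angle $\theta$ multiplies $g_d$ by $P_d^{(r)}(\cos\theta)$. Here $P_d^{(r)}$ is the Gegenbauer polynomial with $P_d^{(r)}(1)=1$. So if $(a,a')$ is a rotation-invariant pair at a possibly random angle $\theta$, then
$$\mathbb E[g(a)g(a')]=\sum_d\|g_d\|^2\,\mathbb EP_d^{(r)}(\cos\theta).$$

**(F3) Laplace's formula.** Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. Then $P_d^{(r)}(z)=\mathbb E(z+i\xi\sqrt{1-z^2})^d$, and hence
$$|P_d^{(r)}(z)|\le\mathbb E\big(z^2+(1-z^2)\xi^2\big)^{d/2}\le1.$$

**(F4) Concentration** [AGZ10, Section 4.4]. If $F$ is $\Lambda$-Lipschitz on $SO(r)$ for the Frobenius geodesic distance, then
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\big(-(r-2)t^2/(8\Lambda^2)\big).$$

**(F5) Gaussian marginals** [DF87]. For $k\le n/2$, any $k$ orthonormal coordinates of a uniform point on the sphere of radius $\sqrt n$ are within total variation distance $Ck/n$ of $\mathcal N(0,I_k)$.

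## Appendix B: Proof of Theorem 2.1

Throughout this appendix, $t$ is smaller than a suitable absolute constant, and
$$n\ge t^{-200},\qquad D=\lceil t^{-36}\rceil,\qquad k=\lceil D^2t^{-3}\rceil\le t^{-76}.$$
We first discard the harmonics of degree above $D$. We then replace both functions by functions of $k$ coordinates. What remains is a Gaussian computation in dimension $k$.

### B.1 High degrees

**Lemma B.1.** *Suppose that $|g|\le1$, $\|s\|\le1$, and $s$ has no component of degree at most $D$. Then $Z=\langle g\circ O,s\rangle$ satisfies $\mathbb P(|Z|>3t)\le t^n$.*

*Proof.* Put $r=\lceil t^{-5}\rceil$, $\ell=\lceil rt^{-6}\rceil$ and $B=\lfloor n/r\rfloor$. Note that $D\ge\ell^3$. Independently of $O$, draw uniformly random, mutually orthogonal subspaces $E_1,\dots,E_B$ of dimension $r$.

Let $Z_j$ be the average of $(g\circ O)s$ over the subsphere in $E_j$. Let $s_j$ be the restriction of $s$ to that subsphere. Let $s_j^{\rm lo}$ be the part of $s_j$ of degree at most $\ell$, in the harmonics of the subsphere. Call $j$ *regular* if $\|s_j\|\le1/t$ and $\|s_j^{\rm lo}\|\le t$. Regularity does not depend on $O$.

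*Step 1: $Z_j$ is usually close to $Z$.* Fix $O$. The cosine $z$ between two independent uniform points of a subsphere has $\mathbb Ez^2=1/r$. By (F3), for all $d\ge1$,
$$\mathbb E|P_d^{(n)}(z)|\le\Big(\frac1r+\frac1{n-1}\Big)^{1/2}\le\sqrt{2/r}.$$
Apply (F2) to $(g\circ O)s-Z$. This gives $\mathbb E(Z_j-Z)^2\le\sqrt{2/r}$. So $|Z_j-Z|>t$ with probability at most $\sqrt{2t}$.

*Step 2: $j$ is usually regular.* Since $\mathbb E\|s_j\|^2\le1$, the first condition fails with probability at most $t^2$.

For the second condition, let $S$ be the operator that averages over points at angle $\varphi=1/\ell$ within the subsphere. The function $\theta\mapsto P_d^{(r)}(\cos\theta)$ is an even trigonometric polynomial of degree $d$, bounded by $1$. By Bernstein's inequality, its value at $\varphi$ is at least $1-d^2\varphi^2/2\ge1/2$ for $d\le\ell$. Hence
$$\mathbb E\|s_j^{\rm lo}\|^2\le4\,\mathbb E\|Ss_j\|^2=4\,\mathbb E[s(a)s(a')].$$
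Here $a,a'$ are drawn independently at angle $\varphi$ from a common uniform point of the subsphere.

This pair is rotation invariant in $\mathbb R^n$. Its angle satisfies $\cos\theta=\cos^2\varphi+\zeta\sin^2\varphi$, where $|\zeta|\le1$ and $\mathbb E\zeta^2=1/(r-1)$. When $\zeta\le1/2$, we have $\sin^2\theta\ge\varphi^2/4$. Split (F3) according to whether $\zeta\le1/2$ and $\xi^2\le1/2$. For $d>D$ this yields
$$\mathbb E|P_d^{(n)}(\cos\theta)|\le e^{-D\varphi^2/16}+\frac4{r-1}+\frac2{n-1}\le\frac Cr.$$
By (F2) and Markov's inequality, $\|s_j^{\rm lo}\|>t$ with probability at most $Ct^3$.

*Step 3: independence of the blocks.* By Steps 1 and 2, for each fixed $O$ the following holds with probability at least $1/2$: at least half of the indices are regular and satisfy $|Z_j-Z|\le t$. Thus
$$\mathbb P(|Z|>3t)\le2\,\mathbb P\big(\text{at least }B/2\text{ regular indices have }|Z_j|>2t\big).$$

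On the right side, replace $O$ by $OV$. Here $V$ acts on each $E_j$ by an independent Haar orthogonal map $V_j$, and as the identity on the remaining directions. This does not change the joint law with the subspaces.

Given $O$ and the subspaces, the variables $Z_j=\langle g_j\circ V_j,s_j\rangle$ are now independent, where $g_j$ is the restriction of $g\circ O$. For regular $j$, the event $|Z_j|>2t$ implies $|\langle g_j\circ V_j,s_j-s_j^{\rm lo}\rangle|>t$. By (F1), this has probability at most $t^{-4}(r/\ell)^{r-2}\le t^{5r}$. Since $rB\ge n/2$,
$$\mathbb P(|Z|>3t)\le2^{B+1}t^{5rB/2}\le t^n.\qquad∎$$

### B.2 Reduction to few coordinates

For a subspace $U$, let $g_U$ be the conditional expectation of $g$ given the projection of $a$ onto $U$. Equivalently, $g_U$ is the average of $g\circ V$ over $V\in SO(U^\perp)$. This operation commutes with the harmonic decomposition.

**Lemma B.2.** *Let $g$ have degree at most $D$ and $\|g\|\le1$. There is a $k$-dimensional subspace $U$ such that, for every $s$ with $\|s\|\le1$,*
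$$\mathbb P\big(|\langle(g-g_U)\circ O,s\rangle|>t\big)\le t^n.$$

*Proof.* For $d\ge1$, let $T_d$ be the tensor of $g_d$ from (F1), flattened to an $n\times n^{d-1}$ matrix. Set $M=\sum_dd^2T_dT_d^\top$, so that $\mathrm{tr}\,M\le D^2$. Let $U$ be spanned by $k$ leading eigenvectors of $M$. Then $M\preceq(D^2/k)I$ on $U^\perp$.

Let $\Omega$ be an antisymmetric matrix supported on $U^\perp$. Differentiating $g_d\circ e^{u\Omega}$ at $u=0$ applies $\Omega^\top$ to each of the $d$ tensor indices in turn. Therefore
$$\Big\|\frac d{du}\,g\circ e^{u\Omega}\Big|_{u=0}\Big\|^2\le\sum_dd^2\|\Omega^\top T_d\|_F^2=\mathrm{tr}(\Omega^\top M\Omega)\le t^3\|\Omega\|_F^2.$$

For fixed $O$, the map $V\mapsto\langle g\circ VO,s\rangle$ on $SO(U^\perp)$ is thus $t^{3/2}$-Lipschitz. Its mean is $\langle g_U\circ O,s\rangle=\langle g_U\circ VO,s\rangle$. By (F4), it deviates from its mean by more than $t$ with probability at most $2e^{-n/(16t)}\le t^n$. Finally, $VO$ is Haar distributed. ∎

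### B.3 The Gaussian estimate

**Lemma B.3.** *Let $b,b'$ be jointly Gaussian vectors, each with law $\mathcal N(0,I_k)$, and with cross-covariance $X$. Put $\Delta=\det(I-X^\top X)$ and assume $\Delta>0$. Let $|G|,|S|\le1$, and suppose that $G$ has Gaussian cap norm at most $\beta\le1$. Then*
$$|\mathbb E[G(b)S(b')]|\le C\beta^{1/4}\Delta^{-3/4}.$$

*Proof. Fourier coefficients.* For real $\omega$ and $z$,
$$e^{i\omega z}=1+i\omega\int_0^\infty\big(e^{i\omega\tau}\mathbf 1\{z\ge\tau\}-e^{-i\omega\tau}\mathbf 1\{-z\ge\tau\}\big)\,d\tau.$$
The integral of $G$ over a halfspace with threshold $\tau\ge0$ is at most $\min\{\beta,e^{-\tau^2/2}\}\le\sqrt\beta\,e^{-\tau^2/4}$ in absolute value. So for $w\in\mathbb R^k$,
$$\big|\mathbb E[G(b)e^{iw\cdot b}]\big|\le C\sqrt\beta\,(1+|w|).\tag{4}$$

*Complex frequencies.* For $v=u+iw\in\mathbb C^k$, set $F(z)=\mathbb E[G(b)e^{(zu+iw)\cdot b}]$. The function $F(z)/(1+z)$ is bounded and analytic on the strip $0\le\mathrm{Re}\,z\le2$. By (4), its modulus is at most $C\sqrt\beta(1+|v|)$ on the left edge. On the right edge it is at most $e^{2|u|^2}$. The three-lines theorem gives $|F(1)|^2\le C\sqrt\beta(1+|v|)e^{2|u|^2}$.

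Consider the Bargmann transform $\mathcal B(v)=\mathbb E[G(b)e^{v\cdot b-v\cdot v/2}]$, where the dot product is bilinear. Since $|\mathcal B(v)|^2=e^{|w|^2-|u|^2}|F(1)|^2$,
$$|\mathcal B(v)|^2\le C\sqrt\beta\,(1+|v|)\,e^{|v|^2}.\tag{5}$$

*Hermite expansion.* Rotate $b$ and $b'$ so that $X=\mathrm{diag}(\rho_i)$. Let $G_\alpha$ be the orthonormal Hermite coefficients of $G$, so that $\mathcal B(v)=\sum_\alpha G_\alpha v^\alpha/\sqrt{\alpha!}$. Draw $v$ with independent circular complex Gaussian coordinates satisfying $\mathbb E|v_i|^2=\rho_i^2$. Then
$$\mathbb E\big[\mathbb E[G(b)\mid b']^2\big]=\sum_\alpha G_\alpha^2\rho^{2\alpha}=\mathbb E|\mathcal B(v)|^2.$$
We have $\mathbb Ee^{|v|^2}=\Delta^{-1}$. Under the law tilted by $e^{|v|^2}$, the mean of $|v|^2$ is $\sum_i\rho_i^2/(1-\rho_i^2)\le\Delta^{-1}$. By (5), the last display is therefore at most $C\sqrt\beta\,\Delta^{-3/2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

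**Lemma B.4.** *If $X$ is a $k\times k$ corner of $O$, then $\Delta=\det(I-X^\top X)$ satisfies $\mathbb P(\Delta\le t^8)\le t^n$.*

*Proof.* Realize the first $k$ columns of $O$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times k$ standard Gaussian matrix. These columns are independent of $\Gamma^\top\Gamma$. If $\Gamma_2$ consists of the last $n-k$ rows of $\Gamma$, then $\det(\Gamma_2^\top\Gamma_2)=\Delta\det(\Gamma^\top\Gamma)$.

Write $\mu_d=\mathbb E(\chi_d^2)^{-n/4}$. Bartlett's decomposition gives
$$\mathbb E\Delta^{-n/4}=\prod_{i=0}^{k-1}\frac{\mu_{n-k-i}}{\mu_{n-i}}.$$
The sequence $\mu_d$ is decreasing, and $\mu_d/\mu_{d+2}=d/(d-n/2)\le3$ for $d\ge3n/4$. So the product is at most $3^{k^2}\le3^n$. Markov's inequality bounds the probability by $3^nt^{2n}\le t^n$. ∎

### B.4 Completing the proof

Let $|g|,|s|\le1$ and $\|g\|_{\rm cap}\le t^{200}$. Write $\bar g,\bar s$ for the parts of degree at most $D$. Let $U,U'$ be the subspaces that Lemma B.2 assigns to $\bar g,\bar s$. Consider the five quantities
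$$\langle g\circ O,s\rangle,\quad\langle\bar g\circ O,\bar s\rangle,\quad\langle\bar g_U\circ O,\bar s\rangle,\quad\langle\bar g_U\circ O,\bar s_{U'}\rangle,\quad\langle g_U\circ O,s_{U'}\rangle.$$
Lemma B.1 bounds the first and last consecutive differences by $3t$. Lemma B.2, applied with $O$ and with $O^{-1}$, bounds the middle two by $t$. The total failure probability is at most $4t^n$.

Write $g_U(a)=G(Wa)$ and $s_{U'}(a)=S(W'a)$. Here $W,W'$ are $k\times n$ matrices with orthonormal rows, and $G,S$ are extended by zero to $\mathbb R^k$. By (F5), the Gaussian cap norm of $G$ is at most $t^{200}+Ck/n\le Ct^{124}$.

For fixed $O$, the fifth quantity involves at most $2k$ coordinates of $a$. By (F5), it is within $Ck/n$ of its Gaussian counterpart. The cross-covariance there is $X=WOW'^\top$, which has the law of a corner of $O$. By Lemmas B.3 and B.4, outside an event of probability $t^n$, the fifth quantity is at most $Ct^{31}t^{-6}+Ck/n\le t$ in absolute value. Altogether,
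$$\mathbb P\big(|\langle g\circ O,s\rangle|>9t\big)\le5t^n.$$

To obtain Theorem 2.1, apply this bound to $g/2$, with $t$ replaced by $c_1t$ for a small absolute constant $c_1\le1/18$. Then choose $C_0$ so that $t^{C_0}\le(c_1t)^{200}$ for all $t\le1/2$. ∎

## Appendix C: Proof of Corollary 2.2

By Theorem 2.1, $\eta_n$ and $\tilde\eta_n$ are $(\lfloor\delta n\rfloor,t_n)$-indistinguishable for some $t_n\to0$. For $0<\theta<1$, define
$$e_k(\theta)=\mathbb E\,h\Big(\frac{1+\theta p_k(a)}2\Big)=\log2-\sum_{i\ge1}\frac{\theta^{2i}\,\mathbb Ep_k(a)^{2i}}{2i(2i-1)},\tag{6}$$
where $p_k$ is the oracle's predictor for $\eta_n$. Tildes denote the same objects for $\tilde\eta_n$. By the martingale property, the moments in (6) are nondecreasing in $k$.

Take $k+j\le\delta n$ samples, and flip each of the last $j$ labels independently with probability $(1-\theta)/2$. Let $\mathcal H$ be the entropy of these $j$ noisy labels, given the features and the first $k$ labels. Conditioning reduces entropy, so
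$$j\,e_{k+j}(\theta)\le\mathcal H\le j\,e_k(\theta).$$

The quantity $\mathcal H$ is the difference of two label entropies given the features. Apply Lemma 2.1 to each, using the same flips in both models. As in the proof of Proposition 3.1, this gives $|\mathcal H-\tilde{\mathcal H}|\le2\delta n\,h(2t_n)=o(n)$. When $j$ is proportional to $n$, it follows that
$$e_{k+j}(\theta)\le\tilde e_k(\theta)+o(1),\qquad\tilde e_{k+j}(\theta)\le e_k(\theta)+o(1).\tag{7}$$

Start from a subsequence that attains the limit superior in the corollary. By Helly's theorem and a diagonal argument, we may assume that the monotone functions $x\mapsto\mathbb Ep_{\lfloor xn\rfloor}(a)^{2i}$ converge on $[0,\delta]$, for all $i$ and for both models. Choose $x\in(\delta',\delta)$ at which all these limits are continuous.

Apply (7) with $k=\lfloor xn\rfloor$ and $j=\lfloor\kappa n\rfloor$. Let $n\to\infty$ and then $\kappa\to0$. The two limiting power series in (6) agree for all $\theta$, so all limiting moments of $p_k(a)^2$ and $\tilde p_k(a)^2$ agree. Approximating the square root by polynomials gives
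$$\mathrm{opt}_{\lfloor xn\rfloor}(\eta_n)-\mathrm{opt}_{\lfloor xn\rfloor}(\tilde\eta_n)\to0.$$
Since $\delta'<x<\delta$ and $\mathrm{opt}_k$ is nonincreasing, the corollary follows. ∎
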